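\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}

\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\En}{\mathbb{E}}
\newcommand{\wh}{\widehat}
\newcommand{\ol}{\overline}
\newcommand{\estpi}{{\wh{\pi}}}
\newcommand{\cmp}{{\pi_\circ}}
\newcommand{\qmc}{Q_{\mathsf{mc}}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\cpush}{C_{\mathsf{push}}}
\newcommand{\cconc}{C_{\mathsf{conc}}}
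\newcommand{\alg}{\textsf{OptMatch}}
\newcommand{\plhr}{\textsf{PLHR}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\polylog}{polylog}

\title{Agnostic Policy Learning with Hybrid Resets:\\ A Short Proof via Optimistic Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main upper bound in Li's thesis, obtained with Krishnamurthy and Sekhari, says that agnostic policy learning in Block MDPs has polynomial sample complexity when the learner has both a local simulator and an exploratory reset distribution. We give a short proof of this result, using a different algorithm. The algorithm plans optimistically over possible matches between sampled observations, then discards the matches that rollouts refute. Its analysis consists of Hoeffding's inequality, a count of pairs of latent states, and two backward inductions.

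The short proof also gives a stronger theorem. Up to logarithmic factors, the sample complexity falls from $C^4S^{24}A^{30}H^{39}/\eps^{18}$ to $CS^3A^2H^5/\eps^5$, and the coverage parameter $C$ improves from pushforward concentrability to the concentrability of a single comparator policy.
\end{abstract}

\section{Introduction}

In agnostic policy learning, a learner must compete with the best member of a policy class $\Pi$. It has no model class or value function class, and $\Pi$ need not contain an optimal policy. Li's thesis \cite{Li25} examines how the difficulty of this task depends on access to the environment. For Block MDPs, it proves exponential lower bounds under a local simulator alone and under an exploratory reset distribution alone. Its main upper bound (Theorem~8.1 of \cite{Li25}, first published in \cite{KLS25}) shows that the two together, called \emph{hybrid resets}, permit polynomial sample complexity.

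That bound is attained by an algorithm named \plhr{}, which builds a tabular emulator that evaluates every policy in $\Pi$. The analysis takes nineteen lemmas, involving decoder graphs, projected measures, and online mirror descent. We show that all of these tools can be avoided.

Section~\ref{sec:background} fixes notation. Section~\ref{sec:overview} states the result and explains where the simplification comes from, and Section~\ref{sec:algorithm} gives the algorithm. After an open problem in Section~\ref{sec:open}, the complete proof appears in Section~\ref{sec:proofs}. Earlier work is credited in Section~\ref{sec:bib}.

\section{Background and Problem Setup}\label{sec:background}

We work in the setting of \cite[Chapter~2]{Li25}.

\paragraph{MDP Notation.}
The MDP has horizon $H$, a layered observation space $\cX=\cX_1\cup\dots\cup\cX_H$, an action set $\cA$ of size $A$, and an initial distribution $d_1$. Playing $a$ at $x$ produces a reward $r\ge0$ and a next observation $y\sim P(\cdot\mid x,a)$. The total reward of any full or partial trajectory lies in $[0,1]$. The class $\Pi$ is a finite set of policies $\pi:\cX\to\Delta(\cA)$. We write $V^\pi(x)$ and $Q^\pi(x,a)$ for the value functions, $d^\pi_h$ for the law of the observation at layer $h$, and $V^\pi:=\En_{x\sim d_1}[V^\pi(x)]$.

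We add two dummy observations. The \emph{root} $x_0$ forms layer $0$, and every action there gives reward $0$ and a draw from $d_1$. Thus $V^\pi=Q^\pi(x_0,a_0)$, where $a_0$ is an arbitrary fixed action. The \emph{terminal observation} $x_\bot$ forms layer $H+1$, and all value functions vanish there.

\paragraph{Block MDPs.}
A Block MDP has a layered latent state space $\cS$ with $|\cS|\le S$ and an unknown decoder $\phi:\cX\to\cS$. The law of $(r,y)$ given $(x,a)$ depends only on $(\phi(x),a)$, and this is the only property of Block MDPs that we use. It implies that
\begin{equation}\label{eq:block}
\phi(x)=\phi(x')\quad\Longrightarrow\quad Q^\pi(x,a)=Q^\pi(x',a)\quad\text{for all $\pi$ and $a$.}
\end{equation}
The same need not hold for $V^\pi$, because $\pi$ can act differently at $x$ and $x'$.

\paragraph{Hybrid Resets.}
One \emph{sample} is one full or partial trajectory. The learner may start it from $d_1$, from one of the reset distributions $\mu_h\in\Delta(\cX_h)$, or from any observation it has already seen. Since $d_1$ is always available, we take $\mu_1=d_1$.

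\paragraph{Coverage Conditions.}
We measure coverage one policy at a time.

\begin{definition}[Covered Policy]
For $C\ge1$, a policy $\pi$ is \emph{$C$-covered} by $\mu$ if $d^\pi_h\le C\mu_h$ for all $h\in[H]$.
\end{definition}

The \emph{concentrability} $\cconc$ is the least $C\ge1$ for which every $\pi\in\Pi$ is $C$-covered. The \emph{pushforward concentrability} $\cpush$ is the least $C\ge1$ such that $P(\cdot\mid x,a)\le C\mu_{h+1}$ for all $h\in[H-1]$, $x\in\cX_h$, and $a\in\cA$. Averaging this inequality over the pair $(x,a)$ visited at layer $h$ shows that every policy is $\cpush$-covered.

\section{Overview}\label{sec:overview}

\begin{theorem}\label{thm:main}
Consider a Block MDP with at most $S$ latent states, $A$ actions, and horizon $H$. Let $\eps,\delta\in(0,1)$, and let $\cmp\in\Pi$ be any policy that is $C$-covered by $\mu$. Then \alg{} (Algorithm~\ref{alg:main}), which does not know $\cmp$, uses at most
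\[
\frac{CS^3A^2H^5}{\eps^5}\cdot\polylog\big(C,S,A,H,|\Pi|,\eps^{-1},\delta^{-1}\big)
\]
samples from hybrid resets. With probability at least $1-\delta$, its output $\estpi\in\Pi$ satisfies $V^\estpi\ge V^\cmp-\eps$.
\end{theorem}

Taking $C=\cpush$ and $\cmp\in\argmax_{\pi\in\Pi}V^\pi$ recovers the guarantee of the thesis.

\begin{corollary}[{cf.~\cite[Theorem~8.1]{Li25}}]\label{cor:thesis}
If $\mu$ has pushforward concentrability $\cpush$, then $\widetilde O(\cpush S^3A^2H^5/\eps^5)$ samples from hybrid resets suffice to find, with probability at least $1-\delta$, a policy $\estpi$ with $V^\estpi\ge\max_{\pi\in\Pi}V^\pi-\eps$.
\end{corollary}

The comparison with the original statement is as follows.
\begin{itemize}
\item The bound in \cite[Section~8.3]{Li25} is $\widetilde O(\cpush^4S^{24}A^{30}H^{39}/\eps^{18})$, so every exponent decreases.
\item The original statement assumes that each $\mu_h$ is a mixture of emission distributions, and remarks that further work would remove this assumption. Our proof never needs it.
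\item Theorem~\ref{thm:main} also applies with $C=\cconc$. Replacing $\cpush$ by $\cconc$ was left open in \cite[Section~8.4]{Li25}.
\item We prove the guarantee for a new algorithm and do not reanalyze \plhr{}. The access model and learning objective are unchanged. Both algorithms are given $S$ and the coverage parameter, and both optimize over $\Pi$, so neither is claimed to be computationally efficient.
\end{itemize}

\paragraph{Key Ideas for Theorem~\ref{thm:main}.}
Like \plhr{}, we store a few observations from each $\mu_h$, which we call \emph{anchors}, and we use rollouts to relate their sampled successors to the anchors of the next layer. Three changes shorten the argument.
\begin{enumerate}
\item \emph{The policy acts at the successor.} When an anchor $x$ stands in for a successor $y$, we draw the action from $\pi(\cdot\mid y)$ and use $x$ only for the ensuing reward and transition. By \eqref{eq:block}, one anchor with $\phi(x)=\phi(y)$ is then an exact substitute for $y$ under every policy. In \plhr{} the policy acts at the anchor, so anchors must be weighted to reproduce the action frequencies of all policies at once.
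\item \emph{Matches are chosen optimistically.} While the correct matches remain available, the optimistic value of $\cmp$ cannot be much below its true value. It is therefore enough to certify the value of one policy, the optimistic maximizer. There is no need to evaluate all of $\Pi$ accurately.
\item \emph{Progress is counted in latent pairs.} A failed certification exposes two latent states with different $Q$-values, and these are never matched again. This can happen fewer than $S^2$ times, so no regret bound is needed.
\end{enumerate}

\section{\alg{}: Algorithm Description}\label{sec:algorithm}

\paragraph{Anchors and Successors.}
The anchors of layer $h\in[H]$ are $n$ independent draws from $\mu_h$, and $x_0$ is the only anchor of layer $0$. For each anchor $x$ and action $a$, we collect a dataset $\cD(x,a)$ of $m$ independent outcomes $(r,y)$ of playing $a$ at $x$. The nonterminal observations $y$ in these datasets are the \emph{successors}. Repeated draws are stored as separate copies, and none of this data is ever resampled.

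\paragraph{Optimistic Values.}
Each successor $y$ has a \emph{candidate set} $\cN(y)$, which holds the anchors in its layer that have not yet been distinguished from it. Given these sets, we define for every $\pi\in\Pi$, by backward recursion over the layers,
\begin{align}
\wh Q^\pi(x,a)&:=\frac1m\sum_{(r,y)\in\cD(x,a)}\big(r+\wh V^\pi(y)\big)&&\text{for anchors $x$,}\label{eq:qhat}\\
\wh V^\pi(y)&:=\max_{x'\in\cN(y)}\ \sum_{a'\in\cA}\pi(a'\mid y)\,\wh Q^\pi(x',a')&&\text{for successors $y$.}\label{eq:vhat}
\end{align}
We set $\wh V^\pi(y):=0$ if $y=x_\bot$ or $\cN(y)=\varnothing$. These values are nonnegative, and computing them requires no new samples.

\paragraph{Parameters.}
Let $\eta:=\eps/(20(H+1))$ and $\rho:=\eps/(2CS)$. The sample sizes are
\begin{equation}\label{eq:params}
n:=\left\lceil\frac1\rho\log\frac{3S}{\delta}\right\rceil,\quad
m:=\left\lceil\frac1{\eta^2}\log\frac{24\,nHA|\Pi|}{\delta}\right\rceil,\quad
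k:=\left\lceil\frac1{\eta^2}\log\frac{12\,nmHS^2A^2}{\delta}\right\rceil.
\end{equation}

\begin{algorithm}[ht]
\caption{\alg{} (Optimistic Matching)}\label{alg:main}
\begin{algorithmic}[1]
\Require Hybrid reset access, policy class $\Pi$, parameters $S,C,\eps,\delta$.
\State Draw the anchors and the datasets $\cD(x,a)$.
\State For each successor $y$, let $\cN(y)$ be the set of all anchors in the layer of $y$.
\For{rounds $t=1,\dots,S^2$}
\State Choose $\estpi\in\argmax_{\pi\in\Pi}\wh Q^\pi(x_0,a_0)$, using \eqref{eq:qhat} and \eqref{eq:vhat}.\label{line:plan}\Comment{Plan}
\For{each anchor or successor $z$ in layers $1,\dots,H$ and each $a\in\cA$}\Comment{Test}
\State Run $k$ fresh rollouts from $z$ that play $a$ and then follow $\estpi$.
\State Let $\qmc(z,a)$ be their average total reward.
\EndFor
\State Let $\gap(y,x):=\max_{a}|\qmc(y,a)-\qmc(x,a)|$ for each successor $y$ and $x\in\cN(y)$.
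\State \textbf{if} no gap exceeds $6\eta$ \textbf{then return} $\estpi$.\label{line:stop}\Comment{Stop}
\State For each successor $y$, remove from $\cN(y)$ every $x$ with $\gap(y,x)>2\eta$.\label{line:prune}\Comment{Prune}
\EndFor
\State \textbf{return} an arbitrary policy in $\Pi$.
\end{algorithmic}
\end{algorithm}

\emph{Remark.} Each gap compares two rollout averages from the true MDP and does not involve $\wh Q$. Errors in the optimistic values therefore cannot corrupt the tests, and one tolerance serves all layers. This is what prevents error amplification.

\section{Open Problem: Beyond Block MDPs}\label{sec:open}

Our argument needs each commonly visited observation to have an anchor with identical dynamics. It therefore does not settle the broader problem raised in \cite[Section~8.4]{Li25}.

\begin{question}
In a general MDP, do hybrid resets allow agnostic policy learning with a number of samples polynomial in $\cconc$, $A$, $H$, $\eps^{-1}$, and $\log(|\Pi|/\delta)$?
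\end{question}

\section{Deferred Proofs}\label{sec:proofs}

The only external result we need is Hoeffding's inequality \cite{Hoe63}: the average of $N$ i.i.d.\ random variables in $[0,1]$ differs from its mean by more than $\eta$ with probability at most $2e^{-2N\eta^2}$.

\subsection{Preliminaries}

\paragraph{Rare States.}
Call a latent state $s$ in layer $h$ \emph{rare} if $\mu_h(\phi^{-1}(s))<\rho$. Rare states may have no anchor, so we work with the reward that $\cmp$ collects before it first visits one. The corresponding value functions are given by $\ol V(x_\bot):=0$ and
\[
\ol Q(x,a):=\En\big[r+\ol V(y)\mid x,a\big],\qquad
\ol V(y):=\mathbf 1\{\phi(y)\text{ is not rare}\}\sum_{a\in\cA}\cmp(a\mid y)\,\ol Q(y,a).
\]
These functions do not depend on the data. We have $0\le\ol V(y)\le V^\cmp(y)$, and $\ol Q$ satisfies \eqref{eq:block} for the same reason that $Q^\pi$ does. Since $\cmp$ is $C$-covered, it visits a rare state with probability at most $S\cdot C\rho=\eps/2$. Total rewards are at most $1$, so
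\begin{equation}\label{eq:truncation}
\ol Q(x_0,a_0)\ge V^\cmp-\eps/2.
\end{equation}

\begin{lemma}[Sampling]\label{lem:sampling}
With probability at least $1-\delta$, the following all hold.
\begin{itemize}
\item[(a)] Every latent state that is not rare equals $\phi(x)$ for some anchor $x$.
\item[(b)] For every anchor $x$, action $a$, and function $f\in\{V^\pi(\cdot):\pi\in\Pi\}\cup\{\ol V\}$,
\[
\bigg|\frac1m\sum_{(r,y)\in\cD(x,a)}\big(r+f(y)\big)-\En\big[r+f(y)\mid x,a\big]\bigg|\le\eta.
\]
\item[(c)] In every round, every estimate satisfies $|\qmc(z,a)-Q^\estpi(z,a)|\le\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) fails with probability at most $S(1-\rho)^n\le Se^{-\rho n}$.

For (b), condition on the anchors, of which there are at most $2nH$. The variable $r+V^\pi(y)$ is a conditional expectation of a total reward, so it lies in $[0,1]$, and hence so does $r+\ol V(y)$. By Hoeffding's inequality and a union bound, (b) fails with probability at most $2nH\cdot A\cdot2|\Pi|\cdot2e^{-2m\eta^2}$.

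For (c), note that layers $1,\dots,H$ contain $nH$ anchors and at most $nmHA$ successors, so a round computes at most $2nmHA^2$ estimates. Given the history before the round, $\estpi$ is fixed and each estimate averages $k$ i.i.d.\ variables in $[0,1]$ with mean $Q^\estpi(z,a)$. Thus (c) fails with probability at most $S^2\cdot2nmHA^2\cdot2e^{-2k\eta^2}$.

By \eqref{eq:params}, each of these three bounds is at most $\delta/3$.
\end{proof}

We write $\cE$ for the event in Lemma~\ref{lem:sampling}. The rest of the argument is deterministic.

\subsection{Proof of Theorem~\ref{thm:main}}

The theorem follows from three lemmas, which we prove in Section~\ref{sec:lemmas}.

\begin{lemma}[Pruning]\label{lem:pruning}
On $\cE$, an anchor $x$ with $\phi(x)=\phi(y)$ is never removed from $\cN(y)$, and the algorithm returns in line~\ref{line:stop}.
\end{lemma}

\begin{lemma}[Optimism]\label{lem:optimism}
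On $\cE$, in every round, $\wh Q^\cmp(x_0,a_0)\ge\ol Q(x_0,a_0)-(H+1)\eta$.
\end{lemma}

\begin{lemma}[Certification]\label{lem:certification}
On $\cE$, in the round that returns in line~\ref{line:stop}, $\wh Q^\estpi(x_0,a_0)\le V^\estpi+9(H+1)\eta$.
\end{lemma}

\paragraph{Performance of the Returned Policy.}
Assume $\cE$. By Lemma~\ref{lem:pruning}, some round returns in line~\ref{line:stop}. In that round,
\begin{align*}
V^\estpi&\ge\wh Q^\estpi(x_0,a_0)-9(H+1)\eta&&\text{(Lemma~\ref{lem:certification})}\\
&\ge\wh Q^\cmp(x_0,a_0)-9(H+1)\eta&&\text{(line~\ref{line:plan})}\\
&\ge\ol Q(x_0,a_0)-10(H+1)\eta&&\text{(Lemma~\ref{lem:optimism})}\\
&\ge V^\cmp-\eps.&&\text{(Eq.~\eqref{eq:truncation} and the choice of $\eta$)}
\end{align*}

\paragraph{Sample Complexity Bound.}
The anchors and datasets cost at most $nH+2nmHA$ samples. There are at most $S^2$ rounds, each using at most $2nmHA^2k$ rollouts. Since $n=\widetilde O(CS/\eps)$ and $m,k=\widetilde O(H^2/\eps^2)$, the total is
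\[
O\big(S^2A^2H\cdot nmk\big)=\widetilde O\big(CS^3A^2H^5/\eps^5\big),
\]
as claimed.\qed

\subsection{Proofs of Lemmas \ref{lem:pruning}--\ref{lem:certification}}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:pruning}]
By \eqref{eq:block} and Lemma~\ref{lem:sampling}(c), the estimates in any one round satisfy
\begin{equation}\label{eq:same}
\phi(z)=\phi(z')\quad\Longrightarrow\quad\max_{a\in\cA}|\qmc(z,a)-\qmc(z',a)|\le2\eta.
\end{equation}
Line~\ref{line:prune} removes only candidates whose gap exceeds $2\eta$, which gives the first claim.

Call an ordered pair $(s,s')$ of distinct latent states \emph{alive} if $(s,s')=(\phi(y),\phi(x))$ for some successor $y$ and some $x\in\cN(y)$. Suppose a round does not return, so that $\gap(y,x)>6\eta$ for some $y$ and $x\in\cN(y)$. By \eqref{eq:same} we have $\phi(y)\ne\phi(x)$, so the pair $(\phi(y),\phi(x))$ is alive when the round begins. Now take any successor $y'$ and any $x'\in\cN(y')$ with $\phi(y')=\phi(y)$ and $\phi(x')=\phi(x)$. Applying \eqref{eq:same} twice gives
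\[
\gap(y',x')\ge\gap(y,x)-4\eta>2\eta,
\]
so $x'$ is removed from $\cN(y')$. The pair is therefore no longer alive after this round, and it cannot revive because candidate sets only shrink. Hence at most $S(S-1)<S^2$ rounds fail to return.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:optimism}]
We show by induction on $h=H,\dots,0$ that all anchors $x$ in layer $h$ and all actions $a$ satisfy
\begin{equation}\label{eq:ind-lower}
\wh Q^\cmp(x,a)\ge\ol Q(x,a)-(H+1-h)\eta.
\end{equation}
The lemma is the case $h=0$. Fix such a pair $(x,a)$. We claim that every $(r,y)\in\cD(x,a)$ satisfies
\[
\wh V^\cmp(y)\ge\ol V(y)-(H-h)\eta.
\]
If $y=x_\bot$ or $\phi(y)$ is rare, this holds because $\wh V^\cmp(y)\ge0=\ol V(y)$. In particular it holds in the base case $h=H$. Otherwise, Lemma~\ref{lem:sampling}(a) and Lemma~\ref{lem:pruning} provide an anchor $x'\in\cN(y)$ with $\phi(x')=\phi(y)$. By \eqref{eq:vhat} and the induction hypothesis at $x'$,
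\[
\wh V^\cmp(y)\ge\sum_{a'}\cmp(a'\mid y)\,\ol Q(x',a')-(H-h)\eta=\ol V(y)-(H-h)\eta,
\]
where the equality uses $\ol Q(x',\cdot)=\ol Q(y,\cdot)$. Substituting the claim into \eqref{eq:qhat} and applying Lemma~\ref{lem:sampling}(b) with $f=\ol V$ gives \eqref{eq:ind-lower}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:certification}]
No gap in this round exceeds $6\eta$, so Lemma~\ref{lem:sampling}(c) gives
\begin{equation}\label{eq:certified}
Q^\estpi(x',a')\le Q^\estpi(y,a')+8\eta\qquad\text{for all successors $y$, all $x'\in\cN(y)$, and all $a'\in\cA$.}
\end{equation}
We show by induction on $h=H,\dots,0$ that all anchors $x$ in layer $h$ and all actions $a$ satisfy
\begin{equation}\label{eq:ind-upper}
\wh Q^\estpi(x,a)\le Q^\estpi(x,a)+9(H+1-h)\eta.
\end{equation}
The lemma is again the case $h=0$. Fix such a pair $(x,a)$. We claim that every $(r,y)\in\cD(x,a)$ satisfies
\[
\wh V^\estpi(y)\le V^\estpi(y)+8\eta+9(H-h)\eta.
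\]
If $y=x_\bot$ or $\cN(y)=\varnothing$, this holds because $\wh V^\estpi(y)=0$. In particular it holds in the base case $h=H$. Otherwise, let $x'$ attain the maximum in \eqref{eq:vhat}. The induction hypothesis at $x'$, followed by \eqref{eq:certified}, gives
\[
\wh V^\estpi(y)\le\sum_{a'}\estpi(a'\mid y)\,Q^\estpi(x',a')+9(H-h)\eta\le V^\estpi(y)+8\eta+9(H-h)\eta.
\]
Lemma~\ref{lem:sampling}(b) holds simultaneously for all policies in $\Pi$, so it applies to $f=V^\estpi(\cdot)$ even though $\estpi$ depends on the data. Substituting the claim into \eqref{eq:qhat} and applying that bound gives \eqref{eq:ind-upper}.
\end{proof}

\section{Bibliographical Remarks}\label{sec:bib}

\paragraph{Hybrid Resets.}
The protocol and the first polynomial bound are due to Krishnamurthy, Li, and Sekhari \cite{KLS25}. Their proof, which also appears in \cite[Chapter~8]{Li25}, is the only earlier one we know of. We take from it the use of reset samples as the states of a small model, and the comparison of observations through Monte Carlo values of test policies. Their warmup algorithm, which assumes deterministic latent dynamics and sampling access to the emissions, already keeps finite candidate sets and counts deletions. Attaching a candidate set to each sampled successor, and letting the policy act at that successor, is what allows us to keep such a count under stochastic dynamics.

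\paragraph{Algorithmic Ingredients.}
The loop that chooses optimistically and then either certifies or eliminates follows \textsf{OLIVE} \cite{JKALS17}. Backups that maximize over a set of plausible transitions appear in bounded-parameter MDPs \cite{GLD00} and in \textsf{UCRL2} \cite{JOA10}. Replacing a transition by a batch of sampled successors comes from sparse sampling \cite{KMN02}, and truncating at poorly covered states is a device from \cite{KS02}. Treating states as equal until a test separates them goes back at least to Angluin's algorithm for learning automata \cite{Ang87}. Related ideas in RL include progressive abstraction refinement \cite{HFD15} and the value-based state equality tests of \cite{KAL16}.

\paragraph{Other Interaction Protocols.}
Exploratory resets originate with Kakade and Langford \cite{KL02}, and pushforward concentrability with Xie and Jiang \cite{XJ21}. Mhammedi, Foster, and Rakhlin \cite{MFR24} obtain guarantees for local simulators when a realizable value function class is available. Two recent papers address other questions from the thesis: \cite{Li26} treats $\mu$-resets alone under policy realizability, and \cite{LLSWCX26} treats online access and spanning capacity.

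\begin{thebibliography}{LLSWCX26}

\bibitem[Ang87]{Ang87}
D.~Angluin. Learning regular sets from queries and counterexamples. \emph{Information and Computation}, 75(2):87--106, 1987.

\bibitem[GLD00]{GLD00}
R.~Givan, S.~Leach, and T.~Dean. Bounded-parameter Markov decision processes. \emph{Artificial Intelligence}, 122:71--109, 2000.

\bibitem[HFD15]{HFD15}
J.~Hostetler, A.~Fern, and T.~Dietterich. Progressive abstraction refinement for sparse sampling. In \emph{UAI}, 2015.

\bibitem[Hoe63]{Hoe63}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[JKALS17]{JKALS17}
N.~Jiang, A.~Krishnamurthy, A.~Agarwal, J.~Langford, and R.~E. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. In \emph{ICML}, 2017.

\bibitem[JOA10]{JOA10}
T.~Jaksch, R.~Ortner, and P.~Auer. Near-optimal regret bounds for reinforcement learning. \emph{Journal of Machine Learning Research}, 11:1563--1600, 2010.

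\bibitem[KAL16]{KAL16}
A.~Krishnamurthy, A.~Agarwal, and J.~Langford. PAC reinforcement learning with rich observations. In \emph{NeurIPS}, 2016.

\bibitem[KL02]{KL02}
S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. In \emph{ICML}, 2002.

\bibitem[KLS25]{KLS25}
A.~Krishnamurthy, G.~Li, and A.~Sekhari. The role of environment access in agnostic reinforcement learning. In \emph{COLT}, 2025. Full version: arXiv:2504.05405.

\bibitem[KMN02]{KMN02}
M.~Kearns, Y.~Mansour, and A.~Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. \emph{Machine Learning}, 49:193--208, 2002.

\bibitem[KS02]{KS02}
M.~Kearns and S.~Singh. Near-optimal reinforcement learning in polynomial time. \emph{Machine Learning}, 49:209--232, 2002.

\bibitem[Li25]{Li25}
Gene Li. \emph{Agnostic Reinforcement Learning: Foundations and Algorithms}. PhD thesis, Toyota Technological Institute at Chicago, 2025. arXiv:2506.01884.

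\bibitem[Li26]{Li26}
Gene Li. The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772, 2026.

\bibitem[LLSWCX26]{LLSWCX26}
Gaoyuan Li, Y.~Liang, H.~Shan, X.~Wang, Z.~Chen, and J.~Xin. When is online policy learning sample-efficient? A minimax characterization and sharp thresholds for spanning capacity. arXiv:2612.24588, 2026.

\bibitem[MFR24]{MFR24}
Z.~Mhammedi, D.~J. Foster, and A.~Rakhlin. The power of resets in online reinforcement learning. In \emph{NeurIPS}, 2024.

\bibitem[XJ21]{XJ21}
T.~Xie and N.~Jiang. Batch value-function approximation with only realizability. In \emph{ICML}, 2021.

\end{thebibliography}

\end{document}
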